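# Maximum likelihood estimation of a mixture of two log-concave densities in the plane is NP-hard

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mixtures of log-concave densities allow clustering without a parametric model. Their constrained maximum likelihood estimator (LCMLE) is usually sought by an EM algorithm with restarts. We show that, already for two components in two dimensions, it is NP-hard to approximate the maximal average log-likelihood of $n$ points within $n^{-\delta}$, for any fixed $\delta>0$. The difficulty persists under correct specification. If NP $\ne$ RP, there is a single two-component mixture at which the LCMLE converges at a polynomial rate, while no polynomial-time rule finds two clusters that approach log-concavity at a polynomial rate. Under the randomized exponential time hypothesis, the lower bound becomes a negative power of $\log n$, along a subsequence. For a fixed number of bounded components on a fixed cube, a negative power of $\log n$ is attainable in polynomial time, and in dimension one so is a negative power of $n$.

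*Keywords:* Clustering, Computational lower bound, Log-concave maximum likelihood estimator (LCMLE), Mixture model.

## 1. Introduction

A mixture of $K$ log-concave densities can be written as

$$f(x)=\sum_{j=1}^K\lambda_j\exp\{\phi_j(x)\},\qquad x\in\mathbb R^d, \tag{1.1}$$

with positive weights summing to one, concave $\phi_j$, and $\int e^{\phi_j}=1$. Chang & Walther (2007) and Cule *et al.* (2010) used this model for clustering and fitted it by EM-type algorithms.

The likelihood of (1.1) is unbounded. Adapting an idea of Hathaway (1985), Hu *et al.* (2016) put $M_j=\max\phi_j$ and worked with the class

$$\mathcal F_\eta=\Big\{f\text{ of the form (1.1)}:\ |\min_jM_j|\ge\eta\,|\max_jM_j|\Big\},\qquad 0<\eta\le1. \tag{1.2}$$

If $Q_n$ denotes the empirical distribution of $X_1,\dots,X_n$, their LCMLE is a maximizer in

$$L(Q_n)=\sup_{f\in\mathcal F_\eta}\int\log f\,dQ_n. \tag{1.3}$$

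Their existence and consistency results concern the global maximizer. Their computations take the best of 20 runs of EM, and they recommend the method especially for $d>1$. We ask how much of the accuracy of the global maximizer can be guaranteed by this or any other efficient algorithm.

The earlier results are encouraging. For $K=1$, Axelrod *et al.* (2019) approximate the maximum likelihood within $\zeta$ in randomized time polynomial in $n$, $d$ and $1/\zeta$. Diakonikolas *et al.* (2016) fit one univariate log-concave density by dynamic programming. Univariate log-concave mixture densities can be estimated in nearly linear time by piecewise polynomials (Acharya *et al.*, 2017; Compton & Li, 2026), although such estimates do not supply components.

The classical hardness results for clustering let either $d$ or $K$ grow. The $K$-means problem is NP-hard for $K=2$ in growing dimension (Aloise *et al.*, 2009), and so is maximum likelihood for spherical normal mixtures (Tosh & Dasgupta, 2018). In the plane, $K$-means is NP-hard for growing $K$ (Mahajan *et al.*, 2012). When both are fixed, it is solvable in polynomial time (Inaba *et al.*, 1994).

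We prove that log-concave mixtures are hard with both fixed, at $K=d=2$. We know of no earlier result of this kind for mixture likelihoods. The hardness is not caused by spikes, small weights or heavy tails: for $K=d=2$, our examples are small perturbations of the equal mixture of the uniform densities on two fixed pentagons. Under standard complexity assumptions, we also give a lower bound for independent samples from one fixed mixture. It applies to every polynomial-time clustering rule, whether or not the rule fits a mixture.

Section 2 sets up the likelihood and the clustering loss, and Section 3 gives the lower bounds. Section 4 shows what can be done in polynomial time. The examples are constructed in Section 5, and Section 6 concludes. Lemmas and proofs are in the appendices.

## 2. Log-concave maximum likelihood and clustering

We call $g=e^\phi$ log-concave if it is integrable and $\phi:\mathbb R^d\to[-\infty,\infty)$ is concave and upper semicontinuous. Thus components may have compact support, as the fitted components of Hu *et al.* (2016) do. All data lie in $\Omega=[-4,4]^d$. We write $D_1(Q,Q')=\inf E\|X-X'\|$ for the Mallows distance, the infimum being over couplings of $Q$ and $Q'$. The letters $C$ and $c$ denote positive constants that depend at most on $K$, $d$, $\eta$ and the bound $B$ below.

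For $K\ge3$, the constraint (1.2) does not make the likelihood bounded. Take a normal component centered at $X_1$ with $M_1=M$, a normal component with $M_2=-M$, and fixed normal densities for the others, with equal weights. For large $M$ the constraint holds, and the likelihood tends to infinity with $M$. So Theorem 1 of Hu *et al.* (2016) needs a further restriction when $K\ge3$, and we use (1.3) only for $K=2$.

To cover every $K$, fix an integer $B\ge0$. Let $\mathcal G_B$ be the set of sums $f=g_1+\dots+g_K$ of log-concave functions $g_j\le e^B$, and put

$$\ell(f,Q)=\int\log f\,dQ-\int f\,dx+1,\qquad L_B(Q)=\sup_{f\in\mathcal G_B}\ell(f,Q). \tag{2.1}$$

For a density, $\ell$ is the average log-likelihood, and normalizing $f$ never decreases $\ell$.

Let $\mathcal P$ be the set of mixtures (1.1) that are supported in $\Omega$ and have all $M_j<0$. Then $\mathcal P\subset\mathcal F_\eta\cap\mathcal G_0$ for every $\eta\in(0,1]$.

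A soft clustering is a measurable map $p=(p_1,\dots,p_K)$ from $\Omega$ to the probability simplex. It splits a density $f_0$ on $\Omega$ into the clusters $p_jf_0$. The components of (1.1) need not be identifiable, so we use a loss that accepts every valid decomposition:

$$R(p,f_0)=\sum_{j=1}^K\ \inf_{g\text{ log-concave}}\|p_jf_0-g\|_1. \tag{2.2}$$

If $p^0$ is the vector of posterior probabilities of any log-concave decomposition of $f_0$, then $R(p,f_0)\le\sum_j\int|p_j-p_j^0|f_0$. If $p$ is the posterior of a fitted mixture $f=\sum_jg_j$, so that $p_jf=g_j$, then

$$R(p,f_0)\le\|f-f_0\|_1. \tag{2.3}$$

Lower bounds for $R$ therefore apply both to estimating posterior probabilities and to fitting the mixture. We also have $|R(p,f_0)-R(p,f_1)|\le\|f_0-f_1\|_1$.

## 3. Theoretical Properties

Our first result concerns the optimization problem.

**Theorem 1.** *Fix $d\ge2$ and $\delta>0$. Given $n$ distinct points of $\Omega$ with rational coordinates, it is NP-hard to compute a number within $n^{-\delta}$ of*

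*(a) $L(Q_n)$, for $K=2$ and any fixed $\eta\in(0,1]$;*

*(b) $L_B(Q_n)$, for any fixed $K\ge2$ and $B\ge0$.*

To treat data drawn from the model, we need a notion of efficient estimator.

**Definition** A *polynomial-time rule* is a randomized Turing machine that receives $n$ and has access to the binary digits of $X_1,\dots,X_n$ and of a point $z\in\Omega$. It always halts within $n^{O(1)}$ steps and returns a rational probability vector $\hat p_n(z)$. The same random bits are used for every $z$.

We use one of two standard assumptions. The second is the randomized exponential time hypothesis.

(A1) NP $\ne$ RP.

(A2) For some $a>0$, no bounded-error randomized algorithm decides 3-SAT with $m$ variables in time $O(2^{am})$.

**Theorem 2.** *Let $K=d=2$, and let $X_1,X_2,\dots$ be independent with density $f_0$.*

*(a) Under (A1), there is an $f_0\in\mathcal P$ such that, for every polynomial-time rule and every $\delta>0$,*

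$$\limsup_{n\to\infty}\Pr\{R(\hat p_n,f_0)>n^{-\delta}\}=1. \tag{3.1}$$

*(b) Under (A2), there is an $f_0\in\mathcal P$ such that, for every polynomial-time rule,*

$$\limsup_{n\to\infty}\Pr\{R(\hat p_n,f_0)>(\log n)^{-50}\}=1. \tag{3.2}$$

*(c) Without either assumption, let $f_0\in\mathcal P$ and $\eta\in(0,1]$. If $f_n\in\mathcal F_\eta$ satisfies $\ell(f_n,Q_n)\ge L(Q_n)-n^{-1/2}$, then $\|f_n-f_0\|_1=O_P(n^{-1/16})$. The same rate holds for the loss $R$ of its posterior probabilities.*

In (a) and (b), the density depends neither on $n$ nor on the rule. The bounds cover every polynomial-time implementation of EM, with any initialization and any polynomial number of restarts. By (2.3), they also bound the $L_1$ error of a two-component mixture fitted in polynomial time, up to an additive $2/n$, provided that its posterior can be evaluated within $1/n$ in polynomial time.

## 4. Approximation algorithm

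The following algorithm shows that the restriction $d\ge2$ in Theorem 1(b) is needed unless P = NP, and that the logarithmic scale in (3.2) is the right one.

Let $1/\zeta$ be an integer. Let $\mathcal A$ be the set of affine functions on $\mathbb R^d$ whose coefficients are multiples of $\zeta$ of absolute value at most $C_0/\zeta$, where $C_0=C_0(d,B)$ is large. A *candidate* is a member of $\mathcal G_B$ whose components have the form

$$g_j=1_\Omega\exp\Big(\min_{l\in\mathcal A_j}l\Big),\qquad\emptyset\ne\mathcal A_j\subset\mathcal A.$$

For general $d$, the algorithm compares all candidates.

For $d=1$, it finds the best candidate as a longest path, in the manner of Diakonikolas *et al.* (2016). Cut $\Omega$ at all crossing points of members of $\mathcal A$. A node consists of one of the resulting intervals and a $K$-tuple of members of $\mathcal A$ that are at most $B$ on it. Nodes on consecutive intervals are joined if, for each $j$, the two $j$th functions agree at the common endpoint and the slope does not increase. The weight of a node is the contribution of its interval to $\ell(f,Q_n)-1$, each data point being assigned to one interval that contains it.

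**Theorem 3.** *Fix $K\ge1$, $d\ge1$ and $B\ge0$.*

*(a) Given $n$ rational points of $\Omega$ and a rational $\zeta\in(0,1/2)$, one can compute an $f\in\mathcal G_B$ with $\ell(f,Q_n)\ge L_B(Q_n)-\zeta$. The time is at most $\exp(\zeta^{-C})$ times a polynomial in the input length. For $d=1$, it is polynomial in $1/\zeta$ and the input length.*

*(b) There is a polynomial-time rule with $R(\hat p_n,f_0)=O_P((\log n)^{-c})$ for every density $f_0\in\mathcal G_B$ supported in $\Omega$. For $d=1$, there is one with $R(\hat p_n,f_0)=O_P(n^{-1/12})$.*

## 5. The Examples

In this section $d=2$ and $z=(x,y)$. To a graph $G$ on $\{1,\dots,N\}$ we attach a function that is a sum of two log-concave functions if and only if $G$ is 3-colorable. The use of graph coloring to prove that learning is hard goes back to Pitt & Valiant (1988). We always assume $N\ge N_0$ for a large absolute constant $N_0$, which can be arranged by adding isolated vertices.

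**Quadratic forms.** Let $\kappa_r(a,b)=(a-2^rb)(2^ra-b)$. For $r>0$ this form is indefinite, and it is negative exactly when $ab>0$ and $|\log_2(a/b)|<r$. For $1\le i,j\le N$, put

$$\kappa_{ij}=\begin{cases}\kappa_1&\text{if }i=j,\\-\kappa_9&\text{if }i>j\text{ and }\{i,j\}\text{ is an edge},\\ \kappa_{21}&\text{otherwise}.\end{cases}$$

Here the subscripts on the right are values of $r$. The three colors will be $\Gamma=\{1,2^{10},2^{20}\}$.

Define $\sigma_{ij}(v)=\gamma\,\kappa_{ij}(-v_2,v_1)$. The rational absolute constant $\gamma>0$ is so small that, for all $v\in\mathbb R^2$,

$$|\sigma_{ij}(v)|\le\tfrac12\|v\|^2,\qquad 8\sigma_{ij}(v)\le\langle w,v\rangle^2\quad\text{whenever }w\in\Gamma^2\text{ and }\kappa_{ij}(w)<0. \tag{5.1}$$

Such a $\gamma$ exists because there are only three forms and nine vectors $w$. Indeed, on the unit circle $\kappa_{ij}(-v_2,v_1)$ is negative near the two points perpendicular to $w$, and $\langle w,v\rangle^2$ is bounded away from zero elsewhere.

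**The perturbation.** Put

$$h=N^{-2},\qquad\epsilon=N^{-5},\qquad x_i=1/N+ih\quad(0\le i\le N).$$

The square $S=[1/N,2/N]^2$ is divided into cells $S_{ij}=[x_{i-1},x_i]\times[x_{j-1},x_j]$ with centers $z_{ij}$. Define

$$\psi(z)=-2^{21}\sum_{i=0}^N\{(x-x_i)_++(y-x_i)_+\},$$

$$\rho(z)=-(x-x_0)_+^2-(y-x_0)_+^2-\sum_{i,j}\Big\{\frac{h^2}{16}-\|z-z_{ij}\|^2-\sigma_{ij}(z-z_{ij})\Big\}_+,$$

$$u_G=\epsilon\psi+\epsilon^2\rho.$$

By (5.1), the $(i,j)$ term of the sum in $\rho$ is supported on an ellipse $E_{ij}$ in the interior of $S_{ij}$. This ellipse contains the disc of radius $h/5$ about $z_{ij}$, and

$$u_G(z)=\text{an affine function}+\epsilon^2\sigma_{ij}(z-z_{ij})\qquad\text{on }E_{ij}. \tag{5.2}$$

The function $u_G$ vanishes on $(-\infty,1/N]^2$. On $\Omega$ it is $CN^{-4}$-Lipschitz and satisfies $-CN^{-4}\le u_G\le0$. On $W=[-4,3/N]^2$ it satisfies $|u_G|\le C\epsilon$.

**The density.** Take the pentagons

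$$P_1=\{z\in[-4,1]^2:2x+y\ge-9\},\qquad P_2=\{z\in[-4,1]^2:x+2y\ge-9\}.$$

Each has area $22.75$, and their symmetric difference lies in $(-\infty,0]^2$. Up to normalization, our example is

$$q_G=(1_{P_1}+1_{P_2})\,e^{u_G}. \tag{5.3}$$

The idea, made precise in Lemmas 4 and 5, is as follows. A sum $e^{\phi_1}+e^{\phi_2}$ equals $2e^s\cosh t$, where $s=(\phi_1+\phi_2)/2$ is concave and $t=(\phi_1-\phi_2)/2$. Hence the sum is log-concave along any segment on which $t$ is constant. The pentagons force both components of $q_G$ to be nearly constant on $S$. Since $\psi$ is affine on each cell, $t$ must be nearly affine there. Continuity then forces its gradient on $S_{ij}$ to be nearly $\epsilon(a_i,b_j)$, with one number for each column and one for each row. The saddle (5.2) excludes certain directions for the level lines of $t$, and so restricts $a_i/b_j$. Every column meets every row, so these restrictions can encode an arbitrary graph.

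## 6. Conclusion

The likelihood of one log-concave density can be approximately maximized in polynomial time. The same is true for a fixed number of bounded components on a bounded interval. For two components in the plane, the problem is NP-hard. Under (A2), the best rate that a polynomial-time clustering rule can guarantee on $\mathcal P$ then lies between two negative powers of $\log n$, whereas the LCMLE has a polynomial rate. The obstacle is the decomposition: the hard density is piecewise Lipschitz, so a histogram estimates it at a polynomial rate.

These are asymptotic statements about specially constructed densities, and they do not contradict good performance of EM on typical data. The density in Theorem 2 comes from a diagonal argument and is not explicit. We have not optimized any exponent, and the best power of $\log n$ remains open.

## Appendix A: Lemmas

Lemmas 1 and 2 adapt the Lipschitz approximation and level-set arguments of Dümbgen *et al.* (2011), which Hu *et al.* (2016) also use. For one component, related quantitative bounds are due to Barber & Samworth (2021). Lemmas 3 to 5 contain the reduction.

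**Lemma 1.** *Let $g\le e^B$ be log-concave and let $\Lambda\ge1$. There is a log-concave $g^\Lambda$, vanishing outside $\Omega$, such that $g\le g^\Lambda\le e^B$ on $\Omega$, $\max g^\Lambda\ge1/\Lambda$, and $\int_\Omega(g^\Lambda-g)\le C/\Lambda$. On $\Omega$, $\log g^\Lambda$ is $\Lambda$-Lipschitz for the $\ell_1$ norm. Either $g^\Lambda$ is constant on $\Omega$, or it has the same maximum on $\Omega$ as $g$.*

**Proof** If $g\le1/\Lambda$ on $\Omega$, take $g^\Lambda=1_\Omega/\Lambda$. Otherwise put

$$g^\Lambda(x)=\sup_{y\in\Omega}g(y)e^{-\Lambda\|x-y\|_1},\qquad x\in\Omega.$$

Partial maximization preserves concavity, so only the integral bound needs proof. Carry out the maximization one coordinate at a time. On each segment parallel to the current axis, the new function is either zero, or equals the old one on an interval and decays exponentially at rate $\Lambda$ away from it. Each step therefore adds at most $2e^B8^{d-1}/\Lambda$ to the integral. ∎

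**Lemma 2.** *Let $Q_0$ have a bounded density $f_0$ supported in $\Omega$, and put $H=\int f_0\log f_0$. Let $Q$ be a distribution on $\Omega$ with $D_1(Q,Q_0)\le\omega$, where $0<\omega\le1$.*

*(a) Every $f\in\mathcal G_B$ satisfies $\ell(f,Q)\le H-\frac1{18}\min(\|f-f_0\|_1,1)^2+C\sqrt\omega$.*

*(b) If $f_0\in\mathcal G_B$, then $L_B(Q)\ge H-C\sqrt\omega$. If $f_0\in\mathcal P$, then $L(Q)\ge H-C\sqrt\omega$.*

*(c) Let $K=2$ and $f_0\le1$. There are $B_\eta$ and $\omega_\eta>0$, depending only on $\eta$ and $d$, such that if $\omega\le\omega_\eta$, every $f\in\mathcal F_\eta$ with $\ell(f,Q)\ge H-1$ lies in $\mathcal G_{B_\eta}$.*

**Proof** Put $\Lambda=\omega^{-1/2}$. For $f=\sum_jg_j$ let $f^\Lambda=\sum_jg_j^\Lambda$. Its logarithm is $C\Lambda$-Lipschitz on $\Omega$, so

$$\Big|\int\log f^\Lambda\,d(Q-Q_0)\Big|\le C\sqrt\omega. \tag{A.1}$$

(a) Let $\bar f$ equal $f^\Lambda$ on $\Omega$ and $f$ elsewhere. Then $\bar f\ge f$ and $\|\bar f-f\|_1\le C\sqrt\omega$. Write $d_H(f,g)=\|\sqrt f-\sqrt g\|_2$. By (A.1) and the inequality $\log a\le2(\sqrt a-1)$,

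$$\ell(f,Q)\le\ell(\bar f,Q_0)+C\sqrt\omega\le H-d_H^2(\bar f,f_0)+C\sqrt\omega.$$

Also $d_H^2(f,f_0)\le2d_H^2(\bar f,f_0)+2\|\bar f-f\|_1$. By Cauchy–Schwarz, $\|f-f_0\|_1\le d_H(f,f_0)\{2+d_H(f,f_0)\}$, so $\min(\|f-f_0\|_1,1)\le3d_H(f,f_0)$. These bounds give (a).

(b) Lemma 1 and (A.1) give $\ell(f_0^\Lambda,Q)\ge H-C\sqrt\omega$, and $f_0^\Lambda\in\mathcal G_B$. Now let $f_0\in\mathcal P$. Each regularized component is either uniform on $\Omega$, or has the same maximum as before and at least the same mass. Hence $f_0^\Lambda/\int f_0^\Lambda\in\mathcal P\subset\mathcal F_\eta$.

(c) Suppose $M=\max(M_1,M_2)\ge1$. By (1.2), each $j$ has $M_j\le-\eta M$ or $M_j\ge\eta M$. In the first case the convex set $V_j=\{x\in\Omega:\phi_j(x)>-\eta M\}$ is empty. In the second, shrink $V_j$ toward a mode of $\phi_j$ by the factor $1/(2M)$. On the resulting set $\phi_j\ge M_j-1$, and $\int e^{\phi_j}=1$ gives

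$$\mathrm{Leb}(V_j)\le(2M)^de^{1-\eta M}.$$

Enlarging a convex subset of $\Omega$ by $\sqrt\omega$ adds at most $C\sqrt\omega$ to its volume. Markov's inequality for an optimal coupling therefore gives $Q(V_j)\le\mathrm{Leb}(V_j)+C\sqrt\omega$. This is at most $\eta/8$ when $M$ is large and $\omega$ is small. Then

$$\ell(f,Q)\le-\eta M+2M\,Q(V_1\cup V_2)\le-\eta M/2.$$

Since $H\ge-d\log8$, the assumption $\ell(f,Q)\ge H-1$ bounds $M$. ∎

**Lemma 3.** *(a) If $\chi_1,\dots,\chi_N\in\Gamma$ is a proper coloring of $G$, then $\kappa_{ij}(\chi_i,\chi_j)<0$ for all $i,j$.*

*(b) There is an absolute constant $\theta>0$ with the following property. Suppose that real numbers $a_i,b_j$ satisfy*

$$\kappa_{ij}(a_i,b_j)<\theta(a_i^2+b_j^2)\qquad\text{for all }i,j. \tag{A.2}$$

*Then $0<|b_i|\le3|a_i|$. If moreover $\big|\xi_i-\log_2|a_i|\big|\le0.1$ for all $i$, then*

$$i\mapsto\big\lfloor(\xi_i-\min_k\xi_k)/7.5\big\rfloor$$

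*is a proper coloring of $G$ with colors $0,1,2$.*

**Proof** (a) The number $|\log_2(\chi_i/\chi_j)|$ is $0$ for $i=j$, is always at most $20$, and is at least $10$ on edges.

(b) By compactness of the unit circle, a small $\theta$ has two properties. For $r\in\{1,21\}$, the inequality $\kappa_r(a,b)<\theta(a^2+b^2)$ implies $ab>0$ and $|\log_2(a/b)|\le r+0.1$. The inequalities $-\kappa_9(a,b)<\theta(a^2+b^2)$ and $ab>0$ imply $|\log_2(a/b)|\ge8.9$.

The pairs $i\le j$ now show that all $a_i$ and $b_j$ are nonzero and have the same sign, and that $|\log_2(a_i/b_i)|\le1.1$. They also give $|\log_2(a_i/a_j)|\le21.1+1.1$. On an edge, the pair with $i>j$ gives $|\log_2(a_i/a_j)|\ge8.9-1.1$. Thus the $\xi_i$ have range at most $22.4$, and they differ by at least $7.6$ across each edge. ∎

**Lemma 4.** *Let $G_1,G_2,\dots$ be a finite or infinite sequence of 3-colorable graphs, whose numbers of vertices satisfy $N_1\ge N_0$ and $N_{k+1}\ge3N_k$. Put $u=\sum_ku_{G_k}$ and $q=(1_{P_1}+1_{P_2})e^u$. Then $q/\int q\in\mathcal P$, with $K=2$.*

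**Proof** For each $k$, take a proper coloring $\chi$ of $G_k$ with values in $\Gamma$. In terms of the grid of $G_k$, let $\alpha_k$ be the continuous function that vanishes on $(-\infty,x_0]$, has slope $\chi_i$ on $[x_{i-1},x_i]$, and is constant to the right of the grid. Put $\epsilon_k=N_k^{-5}$ and

$$m(z)=\sum_k\epsilon_k\{\alpha_k(x)+\alpha_k(y)\},\qquad g_1=1_{P_1}(1+m)e^u,\qquad g_2=1_{P_2}(1-m)e^u.$$

For large $N_0$ we have $0\le m\le1/2$ everywhere and $1/2\le e^u\le1$ on $\Omega$. Hence $\max g_j\le3/2<\int g_j$. Since $m=0$ on the symmetric difference of the pentagons, $g_1+g_2=q$.

It remains to show that $F_\pm=u+\log(1\pm m)$ is concave. By passing to the limit, we may assume that the sequence is finite. By continuity, it suffices to consider a line whose unit direction $v$ is parallel to neither axis. Along it, $F_\pm$ is continuous, and smooth except at finitely many points.

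The derivative has no upward jump. Where the line crosses a vertical grid line of $G_k$, the term $\epsilon_k\psi$ contributes the jump $-2^{21}\epsilon_k|v_1|$. The term $\log(1\pm m)$ contributes at most $2\cdot2^{20}\epsilon_k|v_1|$. Horizontal grid lines are treated in the same way. At the boundary of an ellipse, $\rho$ subtracts the positive part of a smooth function, which gives a nonpositive jump.

At smooth points outside the ellipses, both $u$ and $\log(1\pm m)$ have nonpositive second derivative. The intervals $[1/N_k,2/N_k]$ are disjoint. So inside an ellipse $E_{ij}$ of $G_k$ we have $\nabla m=\epsilon_kw$ with $w=(\chi_i,\chi_j)$, and the functions $u_{G_l}$ with $l\ne k$ are concave. By (5.2), Lemma 3(a) and (5.1),

$$F_\pm''\le2\epsilon_k^2\sigma_{ij}(v)-\frac{\epsilon_k^2\langle w,v\rangle^2}{(1\pm m)^2}\le\frac{\epsilon_k^2}{4}\{8\sigma_{ij}(v)-\langle w,v\rangle^2\}\le0.\qquad∎$$

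**Lemma 5.** *Let $G$ be any graph with $N\ge N_0$ vertices. Suppose that $g_1,g_2$ are log-concave and*

$$\int_W|g_1+g_2-q_G|\le\tau,\qquad\text{where }\tau=\epsilon^9=N^{-45}.$$

*Then there are numbers $a_i,b_j$ satisfying (A.2), with $|a_i|\ge c$. In particular, $G$ is 3-colorable. Moreover, on $S_{ii}$ the function $g_1/q_G$ is within $C\epsilon^2$ of an affine function whose slope in $x$ is $\epsilon a_i/2$. All constants are absolute.*

**Proof** Write $f=g_1+g_2$, $q=q_G$ and $\phi_j=\log g_j$.

*Step 1: an upper bound for both components.* Let

$$o_1=(-2.4,-3.8),\qquad o_2=(-3.8,-2.4),\qquad T=\{(0,0),(\pm0.02,0),(0,\pm0.02)\}.$$

For $z\in[-0.02,0.02]^2$ put $T_k=o_k+z+T$. Then $T_1\subset P_1\setminus P_2$ and $T_2\subset P_2\setminus P_1$, so $q=1$ on both sets. The midpoint of a point of $T_1$ and a point of $T_2$ lies in $W\setminus(P_1\cup P_2)$, where $q=0$. By averaging over $z$, we can fix $z$ so that $|f-q|\le C\tau$ on $T_1$, on $T_2$ and at all these midpoints. Log-concavity gives

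$$g_j(y_1)g_j(y_2)\le C\tau^2\qquad(y_1\in T_1,\ y_2\in T_2,\ j=1,2).$$

One component is at least $1/3$ at $o_1+z$, so it is $O(\tau^2)$ on $T_2$. The other component is then $1+O(\tau)$ on $T_2$, and hence $O(\tau^2)$ on $T_1$. It follows that the first is $1+O(\tau)$ on $T_1$.

Thus each $\phi_j$ is $O(\tau)$ on a translate of $T$. It is then finite near the center of this translate, and its supergradients at the center are $O(\tau)$. Therefore

$$\phi_1,\phi_2\le C\tau\qquad\text{on }W. \tag{A.3}$$

*Step 2: uniform bounds on $S$.* Consider the four squares of side $1/(2N)$ in the corners of $[0,3/N]^2$. Each contains a point where $|f-q|\le4N^2\tau$. At such a point $q\ge2-C\epsilon$, so (A.3) gives $g_1,g_2\ge1-C\epsilon$. The convex hull of the four points contains $S'=[1/(2N),5/(2N)]^2$. By concavity and (A.3),

$$|\phi_1|,|\phi_2|\le C\epsilon\qquad\text{on }S'.$$

Concavity now makes both functions $CN\epsilon$-Lipschitz on $S$. In particular, $f-q$ is 1-Lipschitz on $S$. If $|f-q|$ exceeded $3\epsilon^3$ somewhere in $S$, it would exceed $\epsilon^3$ on a subsquare of side $\epsilon^3$, contrary to the hypothesis. So $|f-q|\le3\epsilon^3$ on $S$.

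Put $s=(\phi_1+\phi_2)/2$ and $t=(\phi_1-\phi_2)/2$. On $S$ we have $f=2e^s\cosh t$ and $|t|\le C\epsilon$. Taking logarithms gives

$$s+\tfrac12t^2=u_G+O(\epsilon^3)\qquad\text{on }S. \tag{A.4}$$

*Step 3: one slope for each column and each row.* Fix a closed cell $S_{ij}$. There $\psi$ is affine, and (A.4) gives $\phi_1+\phi_2=2\epsilon\psi+O(\epsilon^2)$. Let $l_k\ge\phi_k$ be a supporting affine function at $z_{ij}$, for $k=1,2$.

The affine function $l_1+l_2-2\epsilon\psi$ is at least $-C\epsilon^2$ on the cell and at most $C\epsilon^2$ at its center. By central symmetry, it is $O(\epsilon^2)$ on the whole cell. The nonnegative functions $l_1-\phi_1$ and $l_2-\phi_2$ thus have sum $O(\epsilon^2)$, so each is $O(\epsilon^2)$. With $t_{ij}=(l_1-l_2)/2$, we obtain

$$t=t_{ij}+O(\epsilon^2)\qquad\text{on }S_{ij}. \tag{A.5}$$

Write $\nabla t_{ij}=\epsilon w_{ij}$. By Step 2, $\|w_{ij}\|\le CN$.

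If two cells share a horizontal side, apply (A.5) at its two endpoints. The first coordinates of their vectors $w$ then differ by at most $C\epsilon/h=CN^{-3}$. For a shared vertical side, the same holds for the second coordinates. Define $(a_i,b_i)=w_{ii}$. Moving along column $i$ and along row $j$ gives

$$\|w_{ij}-(a_i,b_j)\|\le CN^{-2}. \tag{A.6}$$

*Step 4: the saddles.* For a unit vector $v$ and $r=h/5$, let

$$\Delta F=F(z_{ij}+rv)+F(z_{ij}-rv)-2F(z_{ij}).$$

Concavity gives $\Delta s\le0$, and (5.2) gives $\Delta u_G=2\epsilon^2r^2\sigma_{ij}(v)$. By (A.5) and $|t|\le C\epsilon$,

$$\Delta(t^2/2)=\epsilon^2r^2\langle w_{ij},v\rangle^2+O(\epsilon^3).$$

Apply $\Delta$ to (A.4), divide by $\epsilon^2r^2$, and note that $\epsilon/h^2=1/N$. By (A.6) and $\|w_{ij}\|\le CN$, replacing $w_{ij}$ with $w=(a_i,b_j)$ costs a further $O(1/N)$. Hence

$$\langle w,v\rangle^2\ge2\sigma_{ij}(v)-C/N\qquad\text{for every unit vector }v.$$

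Since $\sigma_{ij}$ is one of three fixed indefinite forms, choosing $v$ to maximize it gives $\|w\|\ge c$. Choosing $v\perp w$ gives $2\gamma\kappa_{ij}(w)\le C\|w\|^2/N$, which is (A.2) for large $N_0$. Lemma 3(b) then gives 3-colorability, and also $|a_i|\ge\|w_{ii}\|/4\ge c$.

Finally, on $S_{ii}$,

$$\frac{g_1}{q}=\frac{g_1}{f}+O(\epsilon^3)=\frac{1+\tanh t}{2}+O(\epsilon^3)=\frac{1+t_{ii}}2+O(\epsilon^2).\qquad∎$$

## Appendix B: Proof of Theorem 1

We reduce from 3-colorability, which is NP-complete (Garey *et al.*, 1976). Let $G$ have $N$ vertices, where $N$ may be assumed larger than any given constant.

*The target density.* If $K\ge3$, fix disjoint closed intervals $I_3,\dots,I_K\subset[2,4]$ of positive length with rational endpoints. For $(z,z')\in\mathbb R^2\times\mathbb R^{d-2}$ put

$$q^*(z,z')=\Big\{q_G(z)+\sum_{k=3}^K1_{I_k\times[0,1]}(z)\Big\}1_{[0,1]^{d-2}}(z').$$

For $K=d=2$ this is just $q_G$. Let $Z=\int q^*$, so that $22\le Z\le52$. Put $f_0=q^*/Z\le1$, and let $Q_0$ and $H$ be as in Lemma 2. If $G$ is 3-colorable, Lemma 4 shows that $f_0\in\mathcal G_0$, and that $f_0\in\mathcal P$ when $K=2$.

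If $G$ is not 3-colorable, we claim that every sum $f$ of $K$ log-concave functions satisfies

$$\|f-f_0\|_1\ge cN^{-45}. \tag{B.1}$$

Write $Zf=\sum_jg_j$ and $\beta=\|Zf-q^*\|_1$. We may assume that $\beta$ is smaller than a constant, and we replace components of integral zero by the zero function. Marginals of log-concave functions are log-concave (Prékopa, 1973), and marginalization does not increase $L_1$ distance. So we may assume $d=2$. For $K=2$, (B.1) now follows from Lemma 5.

For $K\ge3$, put $I_2=[-4,1]$. The $x$-marginal of $g_j$ is unimodal, and it has integral at most $\beta$ over each gap between the intervals $I_2,\dots,I_K$. Each gap thus contains a point where this marginal is at most $C\beta$, and the same bound holds on one whole side of that point. Consequently, $g_j$ has mass greater than $C\beta$ over at most one of the intervals.

Each of $I_3,\dots,I_K$ requires at least one component with such a mass. Hence at most two components have mass greater than $C\beta$ over $I_2$. After relabeling, $\int_W|g_1+g_2-q_G|\le C\beta$, and Lemma 5 gives (B.1).

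*The data.* Fix an integer $k>\max(180,90/\delta)$ and put $J=N^k$. Divide $\Omega$ into cubes of side $1/J$. In the interior of each cube place distinct rational points, with $O(\log J)$ digits, whose number is within one of $J$ times the value of $q^*$ at the center.

The function $q^*$ is $C$-Lipschitz on every cube, except for $O(J^{d-1})$ cubes that meet a fixed finite set of hyperplanes. So the numbers of points, divided by $J^{d+1}$, differ from the integrals of $q^*$ over the cubes by $O(1/J)$ in total. It follows that

$$n=J^{d+1}\{Z+O(1/J)\},\qquad D_1(Q_n,Q_0)\le C/J.$$

The nonzero values of $q^*$ lie in $[1/2,2]$, so Riemann sums on the same grid compute $H$ within $C/J$. All of this takes time polynomial in $N$.

*The gap.* Let $L^*$ be $L(Q_n)$ in case (a) and $L_B(Q_n)$ in case (b). If $G$ is 3-colorable, Lemma 2(b) gives

$$L^*\ge H-CJ^{-1/2}.$$

If it is not, Lemma 2(a) and (B.1) give

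$$L^*\le H-cN^{-90}+CJ^{-1/2}.$$

In case (a), Lemma 2(c) justifies this use of Lemma 2(a), since any $f\in\mathcal F_\eta$ outside $\mathcal G_{B_\eta}$ has $\ell(f,Q_n)<H-1$.

By the choice of $k$, both $J^{-1/2}$ and $n^{-\delta}$ are $o(N^{-90})$. An approximation of $L^*$ within $n^{-\delta}$ therefore decides whether $G$ is 3-colorable. ∎

## Appendix C: Proof of Theorem 2

*Part (a).* We first defeat one rule at one sample size. We then superpose infinitely many such examples, as is usual for lower bounds at a fixed density (see Devroye, 1983).

Fix a polynomial-time rule, an integer $k\ge1$, and graphs $G_1,\dots,G_{k-1}$ as in Lemma 4. For a graph $G$ with $N\ge3N_{k-1}$ vertices, put

$$q=(1_{P_1}+1_{P_2})\exp\Big(\sum_{l<k}u_{G_l}+u_G\Big),\qquad f_G=\frac{q}{\int q},\qquad n=N^k.$$

Note that $\int q\le50$. Also $q=q_G$ on $W$, because the earlier perturbations vanish there.

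**Claim.** *There are 3-colorable graphs $G$ with arbitrarily large $N$ such that, for a sample of size $n$ from $f_G$,*

$$\Pr\{R(\hat p_n,f_G)<N^{-45}/50\}\le1/k. \tag{C.1}$$

Suppose instead that (C.1) fails for all sufficiently large 3-colorable graphs. Write $\hat p$ for the first coordinate of $\hat p_n$, and consider the following procedure for an arbitrary input graph $G$.

1. Draw a sample of size $n$ from $f_G$, and draw the random bits of the rule.
2. Independently, draw $Y_i$ uniformly from the left half of $S_{ii}$ for each $i$, and put $Y_i'=Y_i+(h/2,0)$.
3. Compute $\hat a_i=4\{\hat p(Y_i')-\hat p(Y_i)\}/(\epsilon h)$, and reject if some $\hat a_i$ is zero.
4. Compute $\xi_i$ within $0.01$ of $\log_2|\hat a_i|$. Accept if and only if the map in Lemma 3(b) is a proper 3-coloring.

A graph that is not 3-colorable is never accepted. Let $G$ be 3-colorable, and condition on an outcome of the first step for which the event in (C.1) occurs. Then there are log-concave $g_1,g_2$ with

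$$\|\hat pq-g_1\|_1+\|(1-\hat p)q-g_2\|_1\le\tau=N^{-45}.$$

Lemma 5 applies to them. Since $q\ge1$ on $S$, we also have $\int_S|\hat p-g_1/q|\le\tau$.

By Markov's inequality, $|\hat p-g_1/q|\le\epsilon^2$ at all $2N$ query points, except with probability at most $2\tau/(h^2\epsilon^2)=2N^{-31}$. In that case Lemma 5 gives

$$\hat a_i=a_i+O(\epsilon/h)=a_i+O(N^{-3}),\qquad|a_i|\ge c.$$

For large $N$, Lemma 3(b) then shows that the procedure accepts. Its acceptance probability is therefore at least $(1-2N^{-31})/k$.

The procedure can be simulated with random bits in time polynomial in $n$. The rule reads at most $D=n^{O(1)}$ digits of each coordinate, and we may take $D\ge n$. To generate these digits for one observation, propose a uniform dyadic square of side $2^{-D}$ in $\Omega$. Keep it with probability $q(\text{center})/2$, computed to $D$ digits, and allow $O(D)$ proposals. Since $q$ is piecewise Lipschitz on fixed polygons, the total variation error is $O(2^{-D})$ per observation. The digits of the query points can likewise be generated with exponentially small error.

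The simulation accepts every large 3-colorable graph with probability at least $1/(2k)$. Repeating it $2k$ times, and treating small graphs by exhaustive search, puts 3-colorability in RP. This contradicts (A1) and proves the Claim.

There are countably many polynomial-time rules. List them so that each occurs infinitely often. Choose $G_k$ inductively by applying the Claim to the $k$th rule. Write $n_k$ for the sample size and $f^{(k)}$ for the resulting density. At each stage, require also that $N_{k+1}\ge(n_kN_k)^{12}$.

Let $f_0$ be the density obtained from the whole sequence. By Lemma 4, $f_0\in\mathcal P$. Moreover,

$$\|f_0-f^{(k)}\|_1\le C\sum_{l>k}N_l^{-4}\le C(n_kN_k)^{-48}.$$

Replacing $f^{(k)}$ by $f_0$ thus changes the law of a sample of size $n_k$ by $o(1)$ in total variation. It changes the loss by $O(N_k^{-48})$. So under $f_0$, the $k$th rule satisfies

$$\Pr\{R(\hat p_{n_k},f_0)>N_k^{-46}\}\ge1-1/k-o(1)\qquad(k\to\infty). \tag{C.2}$$

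Since $N_k^{-46}=n_k^{-46/k}$ and every rule occurs infinitely often, (3.1) follows.

*Part (b).* Repeat the argument with $n=2^{\lceil N^{0.95}\rceil}$. If the Claim failed, the procedure would decide 3-colorability in randomized time $2^{O(N^{0.95})}$. By the sparsification lemma and the reductions of Impagliazzo *et al.* (2001), (A2) excludes randomized time $2^{o(N)}$ for this problem. So (C.2) holds again. Now $(\log n_k)^{-50}=O(N_k^{-47.5})=o(N_k^{-46})$, which proves (3.2).

*Part (c).* Let $Q_0$ be the law of $X_1$. Comparing $Q_n$ with $Q_0$ on a grid of cubes of side $r$ gives $E\,D_1(Q_n,Q_0)\le C\{r+(nr^d)^{-1/2}\}$. Hence, in every dimension,

$$D_1(Q_n,Q_0)=O_P(n^{-1/(d+2)}). \tag{C.3}$$

Take $\omega=D_1(Q_n,Q_0)$, which is $O_P(n^{-1/4})$ for $d=2$. Lemma 2(b) gives $\ell(f_n,Q_n)\ge H-O_P(n^{-1/8})$. By Lemma 2(c), $f_n\in\mathcal G_{B_\eta}$ with probability tending to one. Lemma 2(a) then gives $\|f_n-f_0\|_1=O_P(n^{-1/16})$, and (2.3) bounds the loss. ∎

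## Appendix D: Proof of Theorem 3

*Part (a).* It suffices to achieve error $C\zeta$ when $1/\zeta$ is an integer. Let $f=\sum_jg_j\in\mathcal G_B$ and $\Lambda=1/\zeta$. By Lemma 1, replacing each $g_j$ with $g_j^\Lambda$ lowers $\ell(f,Q_n)$ by at most $C\zeta$.

The function $\phi=\log g_j^\Lambda$ satisfies $|\phi|\le C/\zeta$ on $\Omega$. At each interior point it has a supporting affine function with coefficients $O(1/\zeta)$. Round the slopes of this function to multiples of $\zeta$. Then choose its intercept in $\zeta\mathbb Z$ so that, on $\Omega$, the new function exceeds the old one by an amount in $[0,C_1\zeta]$, where $C_1=C_1(d)$ is an integer.

Only finitely many functions arise in this way. Their minimum, minus $C_1\zeta$, lies between $\phi-C_1\zeta$ and $\phi$ on $\Omega$. For large $C_0$ it is a minimum of members of $\mathcal A$. Hence some candidate has value at least $L_B(Q_n)-C\zeta$.

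We have $|\mathcal A|\le C\zeta^{-2(d+1)}$, so there are at most $2^{K|\mathcal A|}\le\exp(\zeta^{-C})$ candidates. The condition $g_j\le e^B$ is checked by linear programming. Each candidate is $C/\zeta$-Lipschitz on $\Omega$, so a Riemann sum gives its integral within $\zeta$. Its value $\ell$ can therefore be computed within $C\zeta$ in time polynomial in $1/\zeta$ and the input length. This proves the general bound.

For $d=1$, the graph in Section 4 is acyclic and has $O(|\mathcal A|^{K+2})$ nodes. Its paths from the first interval to the last give exactly the candidates, because a continuous piecewise affine function with nonincreasing slopes is the minimum of its pieces. Compute each weight within $\zeta$ divided by the number of intervals. Dynamic programming then finds a path within $2\zeta$ of the best in polynomial time.

*Part (b).* Round the observations to $n$ binary digits. Their empirical distribution still satisfies (C.3). Apply part (a) with $\zeta$ of order $(\log n)^{-c}$, where $c$ is small enough for the time to be polynomial in $n$. For $d=1$, take $\zeta=1/n$ instead. By Lemma 2(a) and (b), the output satisfies

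$$\|f-f_0\|_1^2=O_P\big(\zeta+n^{-1/(2d+4)}\big).$$

Its posterior probabilities are $C/\zeta$-Lipschitz on $\Omega$ and can be evaluated within $1/n$ in polynomial time. Now (2.3) gives both rates. ∎
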